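# The Cost of Convexity in Learning Kernel-Based Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalev-Shwartz, Shamir and Sridharan agnostically learn kernel-based halfspaces with an $L$-Lipschitz sigmoid transfer function in time $\exp(O(L\log(L/\epsilon)))$, by passing to a larger convex class. We prove, with no complexity assumption, that for $\epsilon\le 1/\mathrm{poly}(L)$ this exponent is optimal up to a constant among all linear and second-order cone relaxations. This holds even if the relaxation is tailored to the unlabeled sample using unlimited computation. We also find the whole trade-off: with $m$ examples, the smallest convex program has size $\exp(\Theta(\log m+L^2\log^2(1/\epsilon)/\log m))$. For an arbitrary hypothesis class, we show that any such relaxation can be replaced by a kernel method, with polynomial overhead and a polylogarithmic loss in accuracy. An example shows that this last statement fails for general semidefinite relaxations.

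## 1 Introduction

Finding the halfspace that makes the fewest mistakes is a non-convex problem. The usual remedy is to optimize over a larger convex class, and to pay for it with more examples. In this paper we determine that price.

Let $\mathcal X$ be the unit ball of an infinite-dimensional Hilbert space. The error of a predictor $h$ on a distribution over $\mathcal X\times\{0,1\}$ is $\mathbb E|h(x)-y|$. This is the expected zero-one loss when $h(x)\in[0,1]$ is read as the probability of predicting $1$. An algorithm $(\epsilon,\delta)$-learns a class if, for every distribution, with probability at least $1-\delta$ its error is within $\epsilon$ of the best error in the class. A transfer function $\phi$ defines the class $H_\phi=\{x\mapsto\phi(\langle w,x\rangle):w\in\mathcal X\}$. We consider
$$\phi_{\rm sig}(a)=\frac1{1+e^{-4La}},\qquad \phi_{\rm erf}(a)=\tfrac12\big(1+\mathrm{erf}(\sqrt\pi La)\big).$$

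Shalev-Shwartz, Shamir and Sridharan [SSS10] showed that $H_{\rm sig}$ is uniformly $\epsilon$-approximated by a ball of squared radius $B=\exp(O(L\log(L/\epsilon)))$ in the space of the kernel $1/(1-\frac12\langle x,x'\rangle)$. For $H_{\rm erf}$ they obtained $B=\exp(O(L^2))$. Empirical risk minimization (ERM) over this ball is convex and needs about $B/\epsilon^2$ examples. They also excluded time $\mathrm{poly}(L,1/\epsilon)$ under a cryptographic assumption. They asked whether the dependence on $L$ can be improved, and how other kernels compare with theirs.

Their analysis uses two properties of the larger class: it nearly contains the original class, and it does not overfit. We take these properties as a definition.

**Definition 1.** Let $H$ be a class of $[0,1]$-valued functions and let $S=(x_1,\dots,x_m)$. A set $P\subseteq\mathbb R^m$ is an *$\epsilon$-relaxation* of $H$ on $S$ if

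1. for every $h\in H$ there is $f\in P$ with $\frac1m\sum_i|f_i-h(x_i)|\le\epsilon$;
2. for uniformly random $y\in\{0,1\}^m$, we have $\mathbb E_y\inf_{f\in P}\frac1m\sum_i|f_i-y_i|\ge\frac12-\epsilon$.

Write $R(P)=\mathbb E_\sigma\sup_{f\in P}\frac1m\langle\sigma,f\rangle$ for the Rademacher complexity, where $\sigma$ is uniform in $\{\pm1\}^m$. With $\sigma_i=2y_i-1$,
$$|f_i-y_i|\ge\tfrac12-\sigma_i(f_i-\tfrac12),\quad\text{with equality if }f_i\in[0,1].\tag{1}$$
So the second condition holds whenever $R(P)\le\epsilon$.

The second condition is also necessary for the larger class to be learnable. Suppose some algorithm $(\epsilon,\epsilon)$-learns that class from at most $\epsilon m$ examples. Run it on the uniform distribution over the pairs $(x_i,y_i)$ and clip its output to $[0,1]$. Its expected error is at least $(1-\epsilon)/2$, because the labels it has not drawn are independent of its output. Hence the condition holds with $3\epsilon$ in place of $\epsilon$.

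We measure computational cost by the size of a convex program that describes $P$. Auxiliary variables are allowed.

**Definition 2.** A set $P$ has *size* $s$ and *order* $b$ if
$$P=\{\pi(\xi):A_1(\xi)\succeq0,\dots,A_r(\xi)\succeq0\}.$$
Here $\xi$ ranges over a finite-dimensional affine space, and $\pi,A_1,\dots,A_r$ are affine maps. The $A_j(\xi)$ are symmetric matrices whose dimensions are each at most $b$ and sum to at most $s$.

Order 1 is linear programming. Order 2 includes second-order cone programming, since $\|z\|\le t$ is expressed by the constraints $\left(\begin{smallmatrix}u_i&z_i\\z_i&t\end{smallmatrix}\right)\succeq0$ and $\sum_iu_i\le t$. In particular, the restriction of any kernel ball to $S$ is an ellipsoid, which has order 2 and size $2m+1$. The model also contains $\ell_1$-constrained regression, multiple kernel learning and the Sherali–Adams hierarchy. The program may depend on $S$ in any way, and we do not charge for finding it.

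Our main contribution is a tight bound on the size of a relaxation as a function of $m$. It shows that the algorithm of [SSS10] is optimal in this model up to a polynomial.

Section 2 presents this result. Section 3 shows that, for any class, a relaxation of small order yields a kernel, and that the restriction on the order is needed. Related work is reviewed in Section 4, and Section 5 discusses what remains open.

## 2 Main Results

The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout this section, $\phi\in\{\phi_{\rm sig},\phi_{\rm erf}\}$, $L\ge1$ and $\epsilon\le\min\{\epsilon_0,L^{-10}\}$, where $\epsilon_0$ is a small absolute constant. The answer is governed by the *bandwidth*
$$\lambda=L\ln(1/\epsilon)\ \text{ for }\phi_{\rm sig},\qquad \lambda=L\sqrt{\ln(1/\epsilon)}\ \text{ for }\phi_{\rm erf}.$$
In both cases $\lambda\le\epsilon^{-1/10}\ln(1/\epsilon)$.

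**Theorem 1.** *For every $m\ge1/\epsilon$ there is a distribution $\mathcal D$ over $\mathcal X$ with the following property. With probability at least $0.9$ over $S\sim\mathcal D^m$, every $\epsilon$-relaxation of $H_\phi$ on $S$ of size $s$ and order at most $1/\epsilon$ satisfies*
$$\ln(s+m)\cdot\ln m\ \ge\ c\lambda^2 .$$

**Theorem 2.** *For every $m\ge\epsilon^{-5}$ and every $S\in\mathcal X^m$, there is an $\epsilon$-relaxation of $H_\phi$ on $S$ of order 1 whose size satisfies $\ln s\le C(\ln m+\lambda^2/\ln m)$.*

The relaxation in Theorem 2 is a convex hull of random Fourier features of a Gaussian kernel. It is constructed in Appendix A. Balancing $m$ and $s$ gives the following.

**Corollary 1.** *Consider pairs $(m,s)$, with $m\ge1/\epsilon$, such that every sample of $m$ points has an $\epsilon$-relaxation of size $s$ and order at most $1/\epsilon$. The least value of $m+s$ is*
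$$\exp\big(\Theta(L\ln(L/\epsilon))\big)\ \text{ for }H_{\rm sig},\qquad \exp\Big(\Theta\big(L\sqrt{\ln(1/\epsilon)}+\ln(1/\epsilon)\big)\Big)\ \text{ for }H_{\rm erf}.$$

Thus both factors in the exponent of [SSS10] are needed for the sigmoid, and no other kernel improves that exponent by more than a constant. Their factor $\exp(\Theta(L^2))$ for the erf is needed too, if the dependence on $1/\epsilon$ is to be a fixed polynomial. To see this, take $\ln(1/\epsilon)$ to be a small multiple of $L^2$.

The idea behind Theorem 1 is as follows. We start at a central point of the convex program and step in a direction that depends linearly on the random labels. A constraint can block this step only if its slack, viewed as a weighting of the hypotheses, is strongly biased on the sample. For a suitable random sample, no weighting that is spread over many hypotheses has such a bias. This holds for all weightings simultaneously, so tailoring the constraints to the sample does not help.

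We first remove the approximation from Definition 1.

**Lemma 1.** *If $H$ has an $\epsilon$-relaxation on $S$ of size $s$ and order $b$, then some set $P'$ of size $s+5m$ and order $b$ contains $(h(x_i))_{i\le m}$ for all $h\in H$ and has $R(P')\le2\epsilon$.*

**Proof.** Let $P'$ consist of the $f\in[0,1]^m$ for which $\|f-f'\|_1\le\epsilon m$ for some $f'$ in the relaxation. This adds $4m+1$ linear inequalities, and it lowers the least training error by at most $\epsilon$. The equality case of (1) gives $\frac12-R(P')\ge\frac12-2\epsilon$. ∎

Next we analyze the step. Let $W$ be a finite set, and let $\mathbb E_w$ denote the uniform average over $W$. Call a function $a:W\to[0,T]$ *$T$-spread* if $\mathbb E_wa(w)\le1$.

**Lemma 2.** *Let $T,\Gamma\ge1$. For each $w\in W$ let $h_w\in[0,1]^m$ and $g_w\in[-1,1]^m$. Suppose that*
$$\big\|\mathbb E_w[a(w)g_w]\big\|_2\le\Gamma\quad\text{for every $T$-spread }a,\tag{2}$$
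*and that $\beta:=\frac1m\mathbb E_w\langle g_w,h_w\rangle\ge4\Gamma/\sqrt m$. Then every set $P$ of size $T$ and order $b$ that contains all the $h_w$ satisfies*
$$R(P)\ge\frac{\beta}{34\,\Gamma\sqrt{b+\ln(Tm)}} .$$

**Proof.** Choose feasible points $\xi_w$ with $\pi(\xi_w)=h_w$. We will only use affine combinations of these points. At any such combination, $A_j$ vanishes on the null space of $\sum_wA_j(\xi_w)$. We may therefore restrict $A_j$ to the range of this sum, and assume that the sum is positive definite.

*The center.* Let $\nu$ be a distribution on $W$ that maximizes $\sum_j\ln\det\bar A_j$, where $\bar A_j=\mathbb E_{w\sim\nu}A_j(\xi_w)$. The derivative towards the point mass at $w$ is nonpositive, so
$$\sum_j\mathrm{tr}\big(\bar A_j^{-1}A_j(\xi_w)\big)\le T.$$
Hence $A_j(\xi_w)\preceq T\bar A_j$ for all $j$ and $w$. Put $\xi_0=\frac12(\mathbb E_{w\sim\nu}\xi_w+\mathbb E_w\xi_w)$ and $f_0=\pi(\xi_0)\in P\cap[0,1]^m$. Multiplying $A_j$ on both sides by $A_j(\xi_0)^{-1/2}$, we may assume that
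$$A_j(\xi_0)=I,\qquad 0\preceq A_j(\xi_w)\preceq2TI,\qquad\mathbb E_wA_j(\xi_w)\preceq2I.\tag{3}$$

*The step.* Let $\rho=1/\big(17\Gamma\sqrt{b+\ln(Tm)}\big)$. For $\sigma\in\{\pm1\}^m$ define
$$\xi_\sigma=\xi_0+\rho\,\mathbb E_w\big[\langle\sigma,g_w\rangle(\xi_w-\xi_0)\big].$$
Fix $j$ and a unit vector $v$. By (3), the function $a(w)=\frac12v^\top A_j(\xi_w)v$ is $T$-spread, and so is the constant function $1$. We have
$$v^\top(A_j(\xi_\sigma)-I)v=\rho\,\big\langle\sigma,\ \mathbb E_w[(2a(w)-1)g_w]\big\rangle ,$$
and by (2) the vector paired with $\sigma$ has norm at most $3\Gamma$. By Hoeffding's inequality, this quantity exceeds $\frac12$ in absolute value with probability at most
$$2\exp\big(-1/(72\rho^2\Gamma^2)\big)\le2e^{-4b}(Tm)^{-4}.$$
A unit sphere in dimension at most $b$ has a $\frac14$-net of at most $9^b$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. A union bound over the nets of all blocks shows that $\xi_\sigma$ is feasible except with probability at most $1/m^2$.

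*The gain.* Let
$$Y=\langle\sigma,\pi(\xi_\sigma)-f_0\rangle=\rho\,\mathbb E_w\big[\langle\sigma,g_w\rangle\langle\sigma,h_w-f_0\rangle\big].$$
Then $|Y|\le\rho m^2$, and
$$\mathbb E_\sigma Y=\rho\big(m\beta-\langle\mathbb E_wg_w,f_0\rangle\big)\ge\rho(m\beta-\Gamma\sqrt m).$$
The quantity $\sup_{f\in P}\langle\sigma,f-f_0\rangle$ has mean $mR(P)$. It is always nonnegative, and it is at least $Y$ when $\xi_\sigma$ is feasible. Therefore $mR(P)\ge\rho(m\beta-\Gamma\sqrt m-1)\ge\rho m\beta/2$. ∎

Condition (2) concerns the sample. The following lemma derives it from a condition on the distribution. It is a one-sided restricted isometry estimate, proved in Appendix B.

**Lemma 3.** *Let $g_w$, $w\in W$, be $[-1,1]$-valued functions on a domain with a distribution $\mathcal D$, and let $m\ge2$. With probability at least $0.9$ over $S\sim\mathcal D^m$, every $F\in\mathrm{conv}(\{0\}\cup\{g_w:w\in W\})$ with $\mathbb E_{\mathcal D}F^2\le1/m$ satisfies*
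$$\sum_{i=1}^mF(x_i)^2\le C\ln(2|W|)\ln^2m .$$

It remains to construct the distribution. Both transfer functions are distribution functions of symmetric random variables, one logistic and one Gaussian. Fourier inversion gives
$$\phi(a)=\frac12+\frac1\pi\int_0^\infty\kappa(t)\frac{\sin(ta)}t\,dt,\tag{4}$$
where
$$\kappa_{\rm sig}(t)=\frac{\pi t/4L}{\sinh(\pi t/4L)},\qquad\kappa_{\rm erf}(t)=e^{-t^2/(4\pi L^2)}.$$
In both cases $\kappa$ is positive, decreasing and at most $1$.

Let $k$ be odd, let $q\ge8$ be an integer, and put $d=kq$ and $\omega=\sqrt{kd}$. Fix orthonormal vectors $e_{l,j}$ for $l\le k$ and $j\le q$. Let $\mathcal D$ be uniform over the $q^k$ points
$$x=k^{-1/2}(e_{1,j_1}+\dots+e_{k,j_k}).$$
Let $W=\{\pm1\}^d$, with coordinates in the same basis. For $w\in W$ define
$$h_w(x)=\phi\big(\langle w/\sqrt d,x\rangle\big)=\phi\Big(\frac1\omega\sum_lw_{l,j_l}\Big),\qquad g_w(x)=(-1)^{(k-1)/2}\prod_lw_{l,j_l}.$$
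Note that $h_w\in H_\phi$.

**Lemma 4.** *(a) Every $x$ in the support of $\mathcal D$ satisfies $\mathbb E_w[g_w(x)h_w(x)]\ge\kappa(\pi\omega/2)/(9\sqrt k)$.*

*(b) If $a$ is $e^{d/16}$-spread, then $F=\mathbb E_w[a(w)g_w]$ satisfies $\mathbb E_{\mathcal D}F^2\le2^{-k}$.*

**Proof.** (a) For independent uniform signs $z_1,\dots,z_k$, we have $\mathbb E[e^{i\theta\sum_lz_l}\prod_lz_l]=(i\sin\theta)^k$. By (4),
$$\mathbb E_w[g_w(x)h_w(x)]=\frac1\pi\int_0^\infty\frac{\kappa(\omega\theta)}{\theta}\sin^k\theta\,d\theta .$$
Pair each $\theta$ at which $\sin\theta>0$ with $\theta+\pi$. Since $k$ is odd and $\kappa(\omega\theta)/\theta$ decreases, each pair contributes a nonnegative amount. Keeping only $\theta\le\pi/2$ leaves at least
$$\frac{\kappa(\pi\omega/2)}\pi\int_0^{\pi/2}\Big(\frac1\theta-\frac1{\theta+\pi}\Big)\sin^k\theta\,d\theta .$$
The bracket is at least $4/(3\pi)$. Wallis' inequality $\int_0^{\pi/2}\sin^k\theta\,d\theta\ge\sqrt{\pi/(2k+2)}$ now gives the claim.

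(b) Up to sign, the values of $F$ are $q^k$ distinct Fourier coefficients of $a$, all of degree $k$. Hypercontractivity [O14] states that $\sum_U\delta^{|U|}\hat a(U)^2\le\|a\|_{1+\delta}^2$ for $\delta\in[0,1]$. Take $\delta=8/q$. Since $\mathbb E_wa^{1+\delta}\le e^{\delta d/16}=e^{k/2}$, we have $\|a\|^2_{1+\delta}\le e^k$. Thus $\mathbb E_{\mathcal D}F^2\le q^{-k}\delta^{-k}e^k=(e/8)^k\le2^{-k}$. ∎

**Proof of Theorem 1.** Let $k$ be the least odd integer with $2^k\ge m$, so that $k\le2\ln m$. Let $q=\lfloor(\lambda/10k)^2\rfloor$. If $q<8$, then $\lambda^2\le3200\ln^2m$ and there is nothing to prove. Otherwise use the distribution above. Its parameters satisfy
$$k\le\omega\le\lambda/10,\qquad d\ge\lambda^2/(400\ln m).$$

For both transfer functions, $\kappa(\pi\lambda/20)\ge\epsilon^{1/8}$. For the sigmoid this follows from $z/\sinh z\ge e^{-z}$ and $\pi^2/80<1/8$. Restrict $g_w$ and $h_w$ to $S$. Lemma 4(a) gives $\beta\ge\epsilon^{1/8}/(9\sqrt k)$. By Lemmas 3 and 4(b), with probability at least $0.9$, condition (2) holds with $T=e^{d/16}$ and $\Gamma=Ck\sqrt d$. Moreover,
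$$\frac{\Gamma}{\beta\sqrt m}\le C\omega k\,\epsilon^{3/8}\le C\lambda^2\epsilon^{3/8}\le\frac14$$
when $\epsilon_0$ is small. So Lemma 2 applies.

Suppose a relaxation of order at most $1/\epsilon$ has $s+5m\le T$. Then $b+\ln(Tm)\le2d/\epsilon$, and Lemmas 1 and 2 give
$$2\epsilon\ \ge\ \frac{c\,\epsilon^{5/8}}{dk^{3/2}}\ \ge\ \frac{c\,\epsilon^{5/8}}{\lambda^{5/2}}\ \ge\ \frac{c\,\epsilon^{7/8}}{\ln^{5/2}(1/\epsilon)} .$$
This is false when $\epsilon_0$ is small. Hence $(s+m)^2\ge s+5m>e^{d/16}$, and the theorem follows from the lower bound on $d$. ∎

## 3 Arbitrary Classes

Lemmas 1–3 make no use of halfspaces. Combined with duality, they show that for any class, a relaxation of small order can be replaced by a fixed list of features.

**Theorem 3.** *Let $H$ be a finite class of $[0,1]$-valued functions on a domain with a distribution $\mathcal D$. Let $\epsilon\le\frac12$ and $m\ge\epsilon^{-2}$. Suppose that with probability at least $\frac12$ over $S\sim\mathcal D^m$, the class has an $\epsilon$-relaxation on $S$ of size $s$ and order $b$. Then there are $n\le C(s+m)^4$ functions $\psi_1,\dots,\psi_n$ with values in $[-1,1]$ such that, for every $h\in H$, some $\alpha\in\mathbb R^n$ satisfies*
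$$\|\alpha\|_1\le16m^3,\qquad\mathbb E_{\mathcal D}\Big|h-\sum_j\alpha_j\psi_j\Big|\le C\epsilon\sqrt b\,\ln^2(s+m).$$

The bounds do not involve $|H|$, so the theorem extends to any class that has finite covers in $L_1(\mathcal D)$. The features depend on $\mathcal D$ but not on the sample.

ERM over this $\ell_1$-ball is a linear program of size $\mathrm{poly}(s+m)$, and it needs $\mathrm{poly}(m)\log(s+m)$ examples [BM02]. So the theorem preserves the trade-off between size and examples. It also yields a kernel, namely $K(x,x')=\frac1n\sum_j\psi_j(x)\psi_j(x')$. This kernel is bounded by $1$, and its ball of squared radius $B=C(s+m)^{10}$ contains all the approximating functions.

The proof uses a standard sampling estimate twice.

**Lemma 5.** *Let $v,v_1,\dots,v_n$ be i.i.d. with finite support in the unit ball of a Hilbert space. With probability at least $0.9$, for all $\|u\|\le1$ and $\tau\in[0,1]$,*
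$$\Big|\frac1n\sum_j(\langle u,v_j\rangle-\tau)_+-\mathbb E(\langle u,v\rangle-\tau)_+\Big|\le\frac{80}{\sqrt n}.$$

**Proof.** By symmetrization and contraction [BM02], the expected supremum is at most $4\,\mathbb E\sup_{u,\tau}|\frac1n\sum_j\sigma_j(\langle u,v_j\rangle-\tau)|\le8/\sqrt n$. Apply Markov's inequality. ∎

**Proof of Theorem 3.** Put $T=s+5m$, $\Lambda=4\sqrt m$ and $\eta=C_0\epsilon\sqrt b\ln^2T$, where $C_0$ is a large constant. We may assume $\eta+2\epsilon\le1$, since otherwise $\alpha=0$ works. Norms and inner products of functions of $x$ are taken with respect to $\mathcal D$.

*Step 1: a random hypothesis.* Fix a distribution $\mu$ on $H$. Call $a:H\to[0,T]$ admissible if $\mathbb E_\mu a\le1$. Let $\mathcal M$ be the convex hull of the functions $(h,x)\mapsto\Lambda a(h)\psi(x)$, with $a$ admissible and $\|\psi\|_2\le1$. We claim that the function $(h,x)\mapsto h(x)$ has distance at most $\eta$ from $\mathcal M$ in $L_1(\mu\times\mathcal D)$.

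Suppose not. The Hahn–Banach theorem gives $[-1,1]$-valued functions $g_h$ such that
$$1\ge\mathbb E_\mu\langle g_h,h\rangle>\eta+\Lambda\,\big\|\mathbb E_\mu[a(h)g_h]\big\|_2\quad\text{for all admissible }a.\tag{5}$$
Let $\tau=1/\Lambda$ and $\|u\|_2\le1$. The set $Z=\{h:\langle u,g_h\rangle>\tau\}$ has $\mu(Z)<1/T$, since otherwise $a=\mathbf 1_Z/\mu(Z)$ would violate (5). So $T\mathbf 1_Z$ is admissible, and (5) gives
$$\mathbb E_\mu(\langle u,g_h\rangle-\tau)_+\le\tau/T.$$

Draw $N=\lceil160^2mT^2\rceil$ hypotheses $h_w$ independently from $\mu$, indexed by $W=\{1,\dots,N\}$, and write $g_w=g_{h_w}$. By Lemma 5, with probability at least $0.9$, all $T$-spread $a$ and all $\|u\|_2\le1$ satisfy
$$\mathbb E_w[a(w)\langle u,g_w\rangle]\le\tau+T\,\mathbb E_w(\langle u,g_w\rangle-\tau)_+\le2\tau+\frac{80T}{\sqrt N}\le\frac1{\sqrt m}.$$
That is, $\|\mathbb E_w[a(w)g_w]\|_2^2\le1/m$.

Now draw $S$. By Lemma 3, except with a further probability $0.1$, the restrictions to $S$ satisfy (2) with $\Gamma=C\ln^{3/2}T$. The correlation $\beta$ of Lemma 2 has mean greater than $\eta$. Its variance is at most $1/N+1/m\le2\epsilon^2$, because terms that share neither a hypothesis nor a point are independent. So $\beta\ge\eta-5\epsilon\ge\eta/2$ except with probability $0.1$.

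With positive probability all these events occur and $S$ has the assumed relaxation. For large $C_0$ we have $\beta\ge4\Gamma\epsilon\ge4\Gamma/\sqrt m$. Lemmas 1 and 2 then give
$$2\epsilon\ge\frac{\eta}{68\,\Gamma\sqrt{b+2\ln T}},$$
which is false for large $C_0$. This proves the claim.

*Step 2: every hypothesis.* Let $\nu$ range over finitely supported distributions on pairs $(a,\psi)$ with $a:H\to[0,T]$ and $\|\psi\|_2\le1$. Put $f_h=\Lambda\,\mathbb E_\nu[a(h)\psi]$ and
$$\mathrm{cost}_h(\nu)=\|h-f_h\|_1+\epsilon\,\mathbb E_\nu a(h).$$
These are finitely many convex functions of $\nu$. By Step 1, every mixture of them has infimum at most $\eta+\epsilon$. By the minimax theorem, a single $\nu$ makes all of them at most $\eta+2\epsilon\le1$. For this $\nu$ and every $h$, we have $\|h-f_h\|_1\le\eta+2\epsilon$ and $\mathbb E_\nu a(h)\le1/\epsilon$.

*Step 3: few bounded features.* Let $n=\lceil(80\Lambda T/\epsilon)^2\rceil\le C(s+m)^4$. Draw $\psi_1,\dots,\psi_n$ from $\nu$, and fix an outcome that satisfies Lemma 5. Given $\|u\|_2\le1$, let $\tau=\max\{0,\max_j\langle u,\psi_j\rangle\}$. The empirical average in Lemma 5 is then zero, so
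$$\langle u,f_h\rangle\le\Lambda\tau/\epsilon+\Lambda T\,\mathbb E_\nu(\langle u,\psi\rangle-\tau)_+\le\Lambda\tau/\epsilon+\epsilon .$$
By separation, $f_h$ is within $\epsilon$ in $L_2$ of $(\Lambda/\epsilon)\,\mathrm{conv}\{0,\psi_1,\dots,\psi_n\}$.

Finally, clip each $\psi_j$ to $[-Q,Q]$, where $Q=\Lambda/\epsilon^2$. This changes $\psi_j$ by at most $1/Q$ in $L_1$, and so changes the combination by at most $\epsilon$. Dividing the features by $Q$ gives $\|\alpha\|_1\le\Lambda^2/\epsilon^3\le16m^3$. The total error is at most $\eta+4\epsilon$. ∎

The dependence on the order cannot be removed from Theorem 3.

**Theorem 4.** *Let $H$ consist of the parities $x\mapsto\frac12(1+(-1)^{\langle w,x\rangle})$ on $\mathbb F_2^d$, where $d$ is large, and let $\epsilon=d^{-3}$.*

*(a) Suppose that, with probability at least $\frac12$, a uniform sample of $m\ge\epsilon^{-2}$ points has an $\epsilon$-relaxation of size $s$ and order 2. Then $s+m\ge2^{cd}$.*

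*(b) For some $m$ with $\epsilon^{-2}\le m\le 2^{O(d/\log d)}$, every sample of $m$ points has an $\epsilon$-relaxation of size $2^{O(d/\log d)}$ and order $2^{O(\sqrt d\log d)}$.*

**Proof.** For (a), assume $s+m\le2^d$. The error in Theorem 3 is then at most $\frac14$. For each $w\neq0$, the function approximating the parity $w$ therefore has Fourier coefficient at least $\frac14$ at $w$. Hence $|\hat\psi_j(w)|\ge1/(64m^3)$ for some $j$. Parseval's identity gives $2^d-1\le64^2m^6n\le C(s+m)^{10}$. Part (b) is proved in Appendix C. ∎

## 4 Related work

The hardness result of [SSS10] has been followed by others, based on random constraint satisfaction [D16] and on lattice problems [T23]. They apply to all algorithms, but they are conditional. For proper learning with margin $\gamma$, the running time is $2^{(1/\gamma)^{2\pm o(1)}}$ under the exponential time hypothesis [DKM19]. That bound does not constrain improper learners.

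Chandrasekaran and Jordan [CJ13] studied the exchange of examples for computation along particular families of convex relaxations. Theorems 1 and 2 optimize this exchange over all relaxations of small order.

### 4.1 Margin analysis and kernel lower bounds

The closest work in learning theory is that of Daniely, Linial and Shalev-Shwartz [DLS14]. They consider kernels and feature maps chosen before the data is seen. They prove large approximation ratios for kernel learners with $\exp(o(\gamma^{-2/7}))$ examples, and for feature maps of dimension $\exp(o(\gamma^{-1/8}))$. Their conclusion about accuracy is stronger than ours. Our bound has the optimal exponent and allows the program to depend on the sample.

Our proof also covers margins. Since $k$ is odd, every halfspace in Lemma 4 has margin at least $1/\omega$ on every point. For $a\ne0$, formula (4) holds for the zero-one transfer function with $\kappa\equiv1$, as an improper integral. Take $\lambda=1/\gamma$ and $\epsilon\le\min\{\epsilon_0,\gamma^{10}\}$. The proof of Theorem 1 then gives $\ln(s+m)\ln m\ge c/\gamma^2$ for relaxations of the labelings of $S$ that are realized with margin $\gamma$.

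Lower bounds for kernels from near-orthogonality are well known; see [KMS20]. Theorem 3 transfers such bounds to all relaxations of small order. The correlation between halfspaces and parities used in Lemma 4 already appears in [KKMS05]. Statistical query bounds were used in [FPV15] to limit convex programs whose domain is fixed in advance.

### 4.2 Extended formulations

Our notion of size is extension complexity [Y91]. For constraint satisfaction, lower bounds are known for linear programs [CLRS13, BR19] and for semidefinite programs [LRS15, KL26]. There the feasible region does not depend on the instance. The recent preprint [E26] uses bounded independence to prove exponential bounds for both kinds of program, including for a fixed sparse parity system with varying right-hand sides.

At the optimum of Corollary 1, our instance has $2^d$ hypotheses and $2^{\Theta(d)}$ points. The coordinates of $g_w$ can then be only $O(1)$-wise independent, and Lemma 3 takes the place of independence. By Theorem 4, a method that applies equally to all semidefinite programs cannot yield Theorem 3.

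Several of our tools are borrowed. Bounding the low-degree part of normalized slack functions appears in [CLRS13, F21], and for small semidefinite blocks in [SP23]. The center in Lemma 2 is an optimal design in the sense of Kiefer and Wolfowitz [KW60]. Lemma 3 is a variant of the estimate of Rudelson and Vershynin [RV08], proved by Maurey's sampling method. Appendix A uses the features of Rahimi and Recht [RR07]. Appendix C is a semidefinite form of the elimination of Blum, Kalai and Wasserman [BKW03]; see [KLM26] for subexponential refutation of semirandom linear systems.

## 5 Discussion

At polynomially small $\epsilon$, the exponent of [SSS10] cannot be improved by more than a constant by changing the kernel. Nor does it help to replace the kernel ball by a linear or second-order cone program built from the sample. What can be changed is the balance between examples and program size, and Theorems 1 and 2 describe that balance up to constants in the exponent.

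These results concern relaxations that do not fit random labels. They are not lower bounds for all algorithms, and they do not settle the case of constant $\epsilon$. They also leave open whether semidefinite constraints of large order help for $H_{\rm sig}$, as they do for parities.

## A Proof of Theorem 2

We work in the span of $S$, which is finite-dimensional.

First truncate the integral in (4) to $t\in[\epsilon/2,4\lambda]$. For $|a|\le1$, the part below $\epsilon/2$ contributes at most $\epsilon/(2\pi)$. For the part above $4\lambda$,
$$\int_{4\lambda}^\infty\frac{\kappa_{\rm sig}(t)}t\,dt=\int_{\pi\ln(1/\epsilon)}^\infty\frac{dz}{\sinh z}\le3\epsilon^\pi,\qquad\int_{4\lambda}^\infty\frac{\kappa_{\rm erf}(t)}t\,dt=\int_{\frac4\pi\ln(1/\epsilon)}^\infty\frac{e^{-z}}{2z}\,dz\le\epsilon^{4/\pi}.$$
So the truncation changes $\phi(a)$ by at most $\epsilon/2$. The remaining weight is
$$\Lambda=\frac1\pi\int_{\epsilon/2}^{4\lambda}\frac{\kappa(t)}t\,dt\le\frac1\pi\ln\frac{8\lambda}\epsilon\le\ln(1/\epsilon).$$
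Thus, for every $h\in H_\phi$, the vector $(h(x_i)-\frac12)_i$ is within $\epsilon/2$ in $\ell_\infty$ of an average of vectors
$$F(v)=(\Lambda\sin\langle v,x_i\rangle)_{i\le m},\qquad\|v\|\le4\lambda .$$

Let $\tau=\frac12\ln m$ and $M=\Lambda m^{1/4}$. Define $\Phi(z)\in[-M,M]^m$ by
$$\Phi(z)_i=\Lambda e^{\tau\|x_i\|^2/2}\sin\langle z,x_i\rangle.$$
Then $F(v)=\mathbb E_{z\sim N(v,\tau I)}\Phi(z)$.

Put $p=(\epsilon/4M)^2e^{-16\lambda^2/\tau}$. Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By the net theorem of [HW87], there are $n\le C(m/p)\ln(m/p)$ points $z_1,\dots,z_n$ with the following property. Any open halfspace that contains none of the $\Phi(z_j)$ contains $\Phi(z)$ with probability at most $p$ under $z\sim N(0,\tau I)$. Define
$$P=\tfrac12\mathbf 1+\mathrm{conv}\{\Phi(z_1),\dots,\Phi(z_n)\}.$$
This set has order 1 and size $n$, and $\ln n\le C(\ln m+\lambda^2/\ln m)$.

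For the first condition of Definition 1, fix $\|u\|_1\le1$ and $\|v\|\le4\lambda$. The event $\langle u,\Phi(z)\rangle>\max_j\langle u,\Phi(z_j)\rangle$ has probability at most $p$ under $N(0,\tau I)$. The density of $N(v,\tau I)$ relative to $N(0,\tau I)$ has second moment $e^{\|v\|^2/\tau}$. By Cauchy–Schwarz, the event has probability at most $\epsilon/(4M)$ under $N(v,\tau I)$. Therefore
$$\langle u,F(v)\rangle\le\max_j\langle u,\Phi(z_j)\rangle+\epsilon/2 .$$
By separation, $F(v)$ is within $\epsilon/2$ in $\ell_\infty$ of the convex hull of the $\Phi(z_j)$. So every $h\in H_\phi$ is within $\epsilon$ of $P$ on $S$.

For the second condition, the Rademacher bound for a finite class gives
$$R(P)\le M\sqrt{2\ln(n)/m}\le C\ln(1/\epsilon)\,m^{-1/4}\big(\sqrt{\ln m}+\lambda\big).$$
This is at most $\epsilon$, because $m\ge\epsilon^{-5}$, $\lambda\le\epsilon^{-1/10}\ln(1/\epsilon)$ and $\epsilon_0$ is small. ∎

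## B Proof of Lemma 3

Let $J=\lceil\log_2m\rceil$ and fix $\theta\in\{2^{-1},\dots,2^{-J}\}$. Put
$$r=\lceil32\theta^{-2}\ln(20m)\rceil,\qquad u=2r\ln(2|W|).$$
Consider the sets $E=\{x:|G(x)|>\theta/2\}$, where $G$ is an average of $r$ elements of $\{0\}\cup\{g_w\}$. Keep those with $\mathcal D(E)\le17/(m\theta^2)$. This family has at most $(2|W|)^r$ members and does not depend on $S$.

The number of sample points in one such set has mean at most $17/\theta^2\le u/e^2$. By the Chernoff bound, it is at least $u$ with probability at most $e^{-u}$. So, except with probability $(2|W|)^{-r}\le2^{-r}$, every set in the family contains fewer than $u$ sample points. These failure probabilities sum to less than $0.1$ over all $\theta$. Fix a sample for which no failure occurs.

Let $F$ be as in the lemma. Let $G$ be the average of $r$ independent random elements of $\{0\}\cup\{g_w\}$, each with mean $F$. For every $x$, Hoeffding's inequality gives
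$$\Pr\big[|G(x)-F(x)|>\theta/4\big]\le2e^{-r\theta^2/32}\le\frac1{10m}.$$
By a union bound and Markov's inequality, some $G$ satisfies $|G-F|\le\theta/4$ both at every sample point and outside a set of $\mathcal D$-measure $1/m$. The corresponding set $E$ has
$$\mathcal D(E)\le\mathcal D(|F|>\theta/4)+\frac1m\le\frac{17}{m\theta^2},$$
so it belongs to the family. It also contains every $x_i$ with $|F(x_i)|>\theta$. Hence there are fewer than $u$ such indices.

The indices with $\theta<|F(x_i)|\le2\theta$ therefore contribute at most $4\theta^2u\le C\ln(2|W|)\ln m$ to $\sum_iF(x_i)^2$. Those with $|F(x_i)|\le2^{-J}$ contribute at most $1$ in total. Summing over the $J$ values of $\theta$ proves the lemma. ∎

## C Proof of Theorem 4(b)

Split the coordinates into $r=\lceil\frac12\log_2d\rceil$ chunks of at most $p=\lceil d/r\rceil$ bits each. Let $\Delta$ be the least even integer that is at least $(9/\epsilon)^{2^r}$. Then $\Delta=2^{O(\sqrt d\log d)}$.

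We prove the following by induction on $j$. Let $x_1,\dots,x_M$ vanish outside the first $j$ chunks, where $M\ge4^j\Delta^22^p$. Then some set $P\subseteq[-1,1]^M$ of size $4M\Delta^j$ and order $\Delta+1$ contains all the vectors $((-1)^{\langle w,x_i\rangle})_{i\le M}$ and has $R(P)\le R_j$. Here
$$R_0=0,\qquad R_j=\frac1\Delta+\sqrt{\frac1\Delta+R_{j-1}} .$$

For $j=0$, take $P=\{\mathbf 1\}$.

For $j\ge1$, form disjoint groups of $\Delta$ indices whose vectors agree on chunk $j$. At most $\Delta2^p\le M/\Delta$ indices are left over. Decompose the complete graph on each group into $\Delta-1$ perfect matchings, and let $E_t$ be the union over all groups of the $t$-th matching. The vectors $x_i+x_{i'}$, for $\{i,i'\}\in E_t$, vanish outside the first $j-1$ chunks. There are between $M/4$ and $M/2$ of them, so the induction hypothesis gives a set $P_t$ for this list.

Let $P$ consist of the $z\in[-1,1]^M$ for which there exist symmetric matrices $Z^G$ with unit diagonal, one for each group $G$, such that

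- $\left(\begin{smallmatrix}1&z_G^\top\\z_G&Z^G\end{smallmatrix}\right)\succeq0$ for every $G$;
- for every $t$, the matrix entries indexed by $E_t$ form a vector in $P_t$.

Every parity lies in $P$, as witnessed by $Z^G=z_Gz_G^\top$. The size is at most $4M+(\Delta-1)\cdot2M\Delta^{j-1}\le4M\Delta^j$.

For $z\in P$, convexity of the square and $Z^G\succeq z_Gz_G^\top$ give
$$\Big(\mathop{\rm avg}_G\frac{\langle\sigma_G,z_G\rangle}\Delta\Big)^2\le\mathop{\rm avg}_G\frac{\sigma_G^\top Z^G\sigma_G}{\Delta^2}=\frac1\Delta+\frac1\Delta\sum_{t=1}^{\Delta-1}\ \mathop{\rm avg}_{\{i,i'\}\in E_t}\sigma_i\sigma_{i'}Z_{ii'} .$$
Each $E_t$ is a matching, so its products $\sigma_i\sigma_{i'}$ are independent uniform signs. The expected supremum of the right side is therefore at most $1/\Delta+R_{j-1}$. The leftover indices add at most $1/\Delta$ to $\frac1M\langle\sigma,z\rangle$. Jensen's inequality gives $R(P)\le R_j$, which completes the induction.

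The numbers $u_j=R_j+1/\Delta$ satisfy $u_0=1/\Delta$ and $u_j\le3\sqrt{u_{j-1}}$. Hence $R_r\le9\Delta^{-2^{-r}}\le\epsilon$. Take $j=r$ and $M=m=4^r\Delta^22^p$. By (1), the set $\frac12(\mathbf 1+P)$ is an $\epsilon$-relaxation, and both $m$ and its size $4m\Delta^r$ are $2^{O(d/\log d)}$. ∎
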